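\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}

\newcommand{\CGS}{\texttt{vCGS}}
\newcommand{\naww}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Pre}{\operatorname{Pre}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ok}{\mathit{ok}}
\newcommand{\go}{\mathit{go}}
\newcommand{\win}{\mathit{win}}
\newcommand{\Safe}{\mathit{Safe}}
\newcommand{\Done}{\mathit{Done}}
\newcommand{\rfree}{\rho_{\mathrm{free}}}
\newcommand{\rsch}{\rho_{\mathrm{sch}}}
\newcommand{\head}[1]{\medskip\underline{#1}.}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{fact}{Fact}

\begin{document}

\title{How Much Must a Coalition Share?\\ Disclosure Rates for $ATL^*$ Goals on \CGS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

This note shows that no algorithm can approximate the rate at which two agents of a \CGS\ must share data in order to enforce $G\,\ok$. The rate is the asymptotic growth of the worst-case number of bits disclosed in the first $T$ rounds. Strategies are deterministic and have perfect recall, and the agents choose when to make data visible. For any fixed $d\ge1$, one cannot even tell the systems where a single message of bounded length suffices from those that need $d$ bits per round. The proof encodes the subgroup tests of~\cite{BCLV,BCV} in a way that survives a linear amount of communication.

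Belardinelli, Dima, Boureanu and Malvone~\cite{source} transferred the undecidability theorem of~\cite{DT} to \CGS. Their reduction sets all visibilities once, at initialisation. It does not say whether one can estimate how much further sharing would let a coalition win. The answer turns out to depend on who controls visibility. If the lengths of the messages follow a schedule chosen before the play, then the least rate can be computed to any precision for every $ATL$ goal. We classify all formulas $\naww{A}\psi$ with $\psi$ in $LTL$, in both settings:
\begin{center}
\begin{tabular}{lll}
\toprule
goal $\psi$ & agents choose when to share & sharing is scheduled\\
\midrule
co-safety, e.g.\ $p\,U q$ & computable & computable\\
any other safety $\wedge$ co-safety, e.g.\ $Gp$ & not approximable & computable\\
all remaining goals, e.g.\ $Gp\vee Fq$ & not approximable & not approximable\\
\bottomrule
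\end{tabular}
\end{center}

\head{Disclosure \& rates}
In a \CGS, each agent controls a set of atoms. Its guarded commands read the atoms visible to it, and they assign its own atoms and their visibility to others~\cite{source,Acast}. A \CGS\ denotes a finite concurrent game structure with imperfect information (iCGS). Fix an iCGS with states $S$, a nonempty set $I\subseteq S$ of initial states, and a coalition $A$. In state $s$, agent $a$ observes the class $[s]_a$, which determines its available actions.

We let the members of $A$ share data. In round $t\ge0$, each of them observes the current state $s_t$, and chooses an action and a \emph{message} in $\{0,1\}^*$. The message is visible to all of $A$ from round $t+1$ on. In \CGS\ terms, the agent assigns some fresh atoms and makes them visible; the empty message means that it shows none. The sequence of all messages is the \emph{transcript}.

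A \emph{profile} gives each member of $A$ a deterministic strategy, which depends on its observations so far and on the transcript of the earlier rounds. The other agents act arbitrarily. The profile \emph{enforces} an $LTL$ formula $\psi$ if all its outcomes from $I$ satisfy $\psi$. With empty messages only, this is the usual meaning of $\naww{A}\psi$ under perfect recall.

Let $\mathit{cost}(T)$ be the largest total length of the messages of rounds $0,\dots,T-1$, over all outcomes. The \emph{rate} of the profile is $\limsup_T \mathit{cost}(T)/T$. The profile is \emph{scheduled} if the length of each message depends only on its sender and on the round. We write $\rfree(\psi)$ for the infimum of the rates of the profiles that enforce $\psi$, and $\rsch(\psi)$ for the infimum over scheduled profiles, with $\inf\emptyset=\infty$. A formula is \emph{safety} if its set of models is closed in the Cantor topology, and \emph{co-safety} if that set is open.

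\head{Subgroup tests}
A \emph{test} consists of a finitely generated free group, its set $K$ of elements of length at most $R$ for some $R\ge1$, and a family $\mathcal P$ of subsets of $K$. When the group acts on a nonempty finite set, a point $i$ \emph{passes} if $\{w\in K\mid w\cdot i=i\}\in\mathcal P$. Otherwise it \emph{fails}. We use the following result of Bowen, Chapman, Lubotzky and Vidick.

\begin{fact}[{\cite[Theorems 7.3 and 7.4]{BCLV}, \cite[Theorem 2.31]{BCV}}]
From a Turing machine one can compute a test and a rational $\lambda>0$ with the following properties. If the machine halts, then all points pass in some finite action. If it does not halt, then in every finite action at least a fraction $\lambda$ of the points fail.
\end{fact}

This consequence of the two papers is also recorded in~\cite[Proposition 2]{QC}. The tests there are distributions over finitely many conditions of the above kind. To obtain our form, take the conjunction of the conditions of positive probability, and a ball $K$ that contains all words they mention.

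\head{Codes}
Fix a test. Let $\Sigma=\{0,1\}^4$, and let $C$ be a set of $|K|$ colours. For $v\in K$ put $K_v=\{w\in K\mid wv\in K\}$. This set contains the identity $1$.

A \emph{code} of length $n$ consists of a colouring $(c^w)_{w\in K}$, with $c^w\in C^n$, and a set $D$ of \emph{codewords} $y=(y^w)_{w\in K}$, with $y^w\in\Sigma^n$. We call $y^w$ \emph{track} $w$ of $y$. Two conditions are required.
\begin{enumerate}
\item[(C1)] For every $i\in[n]$, the set $H_i=\{w\in K\mid c^w_i=c^1_i\}$ belongs to $\mathcal P$. Moreover, $y^w_i=y^1_i$ for all $w\in H_i$ and $y\in D$.
\item[(C2)] For all $y,\hat y\in D$ and $v\in K$, we have $\{P(i)\mid i\in[n]\}=\{P'(i)\mid i\in[n]\}$, where
\[
P(i)=(c^w_i,\,y^w_i,\,\hat y^w_i)_{w\in K_v},\qquad
P'(i)=(c^{wv}_i,\,y^{wv}_i,\,\hat y^{wv}_i)_{w\in K_v}.
\]
\end{enumerate}
Both conditions concern at most two codewords at a time. They depend only on which columns occur, and not on how often, so a finite automaton can check them. Large codes nevertheless correspond to good actions, as the next two lemmas show.

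\begin{lemma}\label{complete}
If all points pass in an action on $n$ points, then there is a code of length $n$ in which every word of $\Sigma^n$ is track $1$ of some codeword.
\end{lemma}
\begin{proof}
Join $i$ to $w\cdot i$ whenever $w\in K$ and $w\cdot i\ne i$. This graph has maximum degree less than $|K|$, so it has a proper colouring $c:[n]\to C$. Put $c^w_i=c(w\cdot i)$. For each $x\in\Sigma^n$ take the codeword $y^w_i=x_{w\cdot i}$. Then $H_i=\{w\in K\mid w\cdot i=i\}$, which gives (C1). Also $P'(i)=P(v\cdot i)$, which gives (C2).
\end{proof}

\begin{lemma}\label{rigid}
From a test and a rational $\lambda>0$ one can compute a rational $\varepsilon\in(0,1)$ with the following property. If a code of some length $n\ge1$ has at least $2^{(4-\varepsilon)n}$ codewords, then in some finite action less than a fraction $\lambda$ of the points fail.
\end{lemma}
\begin{proof}
Let $L\ge1$ be an integer, to be fixed at the end, and put $\varepsilon=2^{-L}$ and $\delta=\sqrt\varepsilon$. We write $\dist$ for the fraction of positions at which two words, or two maps on $[n]$, differ. All constants in $O(\cdot)$ are absolute.

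Let $D$ be a code as in the statement. The concatenations of $k$ codewords form a code of length $kn$ and size $|D|^k$. So we may assume that $n$ is as large as we like.

Split each letter of $\Sigma$ into a \emph{mask} in $\Gamma=\{0,1\}^3$ and a \emph{spare bit}. By the component $w=1$ of (C2), two codewords that have the same masks on one track have the same masks on all tracks. The same holds for spare bits.

\emph{Step 1: a large set of rich codewords.}
For $v\in K$ and $Q\subseteq[n]$, group the codewords into classes according to their masks and their spare bits on track $v$ at the positions of $Q$. There are at most $8^n2^{|Q|}$ classes. Call a class small if it has fewer than $2^{(1-6\varepsilon)n-L|Q|}$ members. Call a codeword \emph{rich} if it lies in no small class, for any $v$ and $Q$. The number of codewords that are not rich is at most
\[
|K|\,8^n\sum_{Q}2^{|Q|}\,2^{(1-6\varepsilon)n-L|Q|}
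=|K|\,2^{(4-6\varepsilon)n}(1+2\varepsilon)^n\le|K|\,2^{(4-3\varepsilon)n}.
\]
For large $n$, at least $2^{(4-2\varepsilon)n}$ codewords are therefore rich. Hence there is a set $\mathcal M$ of at least $2^{(3-2\varepsilon)n}$ rich codewords that all have the same spare bits. Their masks on track $1$ are pairwise distinct.

\emph{Step 2: rare patterns stay rare.}
Take $y,\hat y\in\mathcal M$ and $v\in K$. Let $\Phi$ be a property of the tuples in (C2) that depends only on colours and masks. Let $Q$ and $Q'$ be the sets of positions $i$ at which $P(i)$ and $P'(i)$, respectively, satisfy $\Phi$. We claim that
\begin{equation}\label{transfer}
|Q'|\le L|Q|+6\varepsilon n\qquad\text{and}\qquad |Q|\le L|Q'|+6\varepsilon n.
\end{equation}
Consider any $y'\in D$ that has the masks of $\hat y$, and whose spare bits on track $1$ agree on $Q$ with those of $\hat y$, and thus of $y$. The pair $(y,y')$ defines the same sets $Q$ and $Q'$. Apply (C2) to this pair. For $i\in Q'$ there is $j$ with $P(j)=P'(i)$, and then $j\in Q$. So the spare bits of $y$ and $y'$ on track $v$ agree at every $i\in Q'$.

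Distinct codewords $y'$ of this kind have distinct spare bits on track $v$. There are thus at most $2^{n-|Q'|}$ of them. Since $\hat y$ is rich, there are at least $2^{(1-6\varepsilon)n-L|Q|}$. This is the first inequality. Exchanging tracks $1$ and $v$ gives the second.

\emph{Step 3: each track nearly copies coordinates of track $1$.}
For $r\in\Gamma^n$, choose a member of $\mathcal M$ whose masks on track $1$ are nearest to $r$. Let $f^w(r)\in\Gamma^n$ be its masks on track $w$. For uniform $r$, let $\mu=\E\dist(f^1(r),r)$. Changing one letter of $r$ changes this distance by at most $1/n$. McDiarmid's inequality~\cite{McD} therefore gives
\[
2^{-2\varepsilon n}\le\Pr[\dist(f^1(r),r)=0]\le e^{-2\mu^2n},
\]
so $\mu\le\delta$. From now on we apply~\eqref{transfer} to the codewords chosen for two dependent random words $r,r'$, each of which is uniform, and we take expectations.

We claim that for each $v\in K$ there is a map $p_v:[n]\to[n]$ with
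\begin{equation}\label{copy}
\E\dist(f^v(r),\,r\circ p_v)=O(L\delta).
\end{equation}
For $v=1$ take the identity. For any other $v$, consider the five balanced functions $\theta:\Gamma\to\{0,1\}$ given by the three coordinates, the exclusive or of the first two coordinates, and the negated majority. They act on words letter by letter.

Let $r'=(\theta(r),\xi)$, where $\xi$ is uniform and independent of $r$, and supplies the last two bits of each letter. Let $\Phi$ say that, in the component $w=1$, the first bit of the second mask differs from $\theta$ applied to the first mask. Then $\E|Q|\le2\delta n$, so $\E|Q'|=O(L\delta)n$. Fix a value of $\xi$ for which the sum of the five conditional expectations of $|Q'|$ is $O(L\delta)n$.

For $u\in\{0,1\}^n$, let $g_i(u)$ be the first bit of $f^v(u,\xi)_i$. Let $\eta_i$ be the probability that $g_i(\theta(r))\ne\theta(f^v(r)_i)$ for at least one of the five $\theta$. The average of $\eta_i$ over $i$ is $O(L\delta)$. Write $r$ as three binary words $u_1,u_2,u_3$. With probability at least $1-\eta_i$, we have
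\[
f^v(r)_i=(g_i(u_1),g_i(u_2),g_i(u_3)),\qquad g_i(u_1\oplus u_2)=g_i(u_1)\oplus g_i(u_2),
\]
and $g_i$ commutes with the negated majority at $(u_1,u_2,u_3)$.

A Boolean function that satisfies the second equation with probability at least $1-\eta_i$ is within distance $\eta_i$ of a parity function (\cite{BLR}; see~\cite[Theorem 1.30]{OD}). Say that this parity involves $k$ coordinates. It commutes with the negated majority with probability at least $1-5\eta_i$. In $\pm1$ notation the majority is $(a+b+c-abc)/2$, so the two sides of the commutation equation have correlation
\[
\tfrac12(-1)^{k+1}\bigl(3\cdot2^{-k}-(-2)^{-k}\bigr).
\]
If $k\ne1$, this is at most $1/4$. Then $\eta_i\ge3/40$, and we choose $p_v(i)$ arbitrarily. If $k=1$, let $p_v(i)$ be the coordinate involved; then $f^v(r)_i\ne r_{p_v(i)}$ with probability at most $4\eta_i$. In both cases this probability is at most $14\eta_i$, which proves~\eqref{copy}.

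\emph{Step 4: the maps nearly form an action.}
Let $U$ be the complement of the image of $p_v$, and let $r'$ be $r$ with the first bit flipped at the positions of $U$. Then $r\circ p_v=r'\circ p_v$, so $\E\dist(f^v(r),f^v(r'))=O(L\delta)$. The second inequality of~\eqref{transfer} gives $\E\dist(f^1(r),f^1(r'))=O(L^2\delta)$. Hence $|U|=O(L^2\delta)n$. Change $|U|$ values of $p_v$ to make it a permutation. After this change,
\begin{equation}\label{perm}
\E\dist(f^v(r),\,r\circ p_v)=O(L^2\delta)\qquad\text{for all }v\in K.
\end{equation}

Now let $w\in K_v$ and $r'=r\circ p_w$. This word is uniform, and $\E\dist(f^1(r'),f^w(r))=O(L^2\delta)$. By~\eqref{transfer}, $\E\dist(f^v(r'),f^{wv}(r))=O(L^3\delta)$. By~\eqref{perm}, the same bound holds for $\E\dist(r\circ p_w\circ p_v,\,r\circ p_{wv})$. Letters of $r$ at distinct positions differ with probability $7/8$, so
\[
\dist(p_w\circ p_v,\,p_{wv})=O(L^3\delta).
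\]
Let $\sigma$ be the action on $[n]$ in which each generator $s$ acts as $p_s$. Taking $v=s$ and $w=s^{-1}$ shows that $\dist(p_{s^{-1}},p_s^{-1})=O(L^3\delta)$. Induction on the length of $v$ then gives $\dist(\sigma(v),p_v)=O(RL^3\delta)$ for all $v\in K$.

\emph{Step 5: the colours describe the fixed points.}
Let $Z\subseteq C$, and let $r'$ be $r$ with the first bit flipped at the positions $j$ with $c^1_j\in Z$. Let $\Phi$ say that, in the component $w=1$, exactly one of ``the masks differ'' and ``the colour is in $Z$'' holds. Then $\E|Q|\le2\delta n$. By~\eqref{transfer} and~\eqref{perm}, the statements $c^1_{p_v(i)}\in Z$ and $c^v_i\in Z$ are equivalent for all but a fraction $O(L^2\delta)$ of the positions $i$. A random $Z$ separates two distinct colours with probability $1/2$, so $\dist(c^v,c^1\circ p_v)=O(L^2\delta)$. Outside this fraction of positions, $p_v(i)=i$ implies $v\in H_i$.

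Conversely, suppose that $v\in H_i$ and $p_v(i)\ne i$. By (C1), $f^v(r)_i=f^1(r)_i$ for all $r$, whereas $r_{p_v(i)}\ne r_i$ with probability $7/8$. By~\eqref{perm}, such positions also form a fraction $O(L^2\delta)$.

Sum these errors over $v\in K$. For all but a fraction $O(|K|RL^32^{-L/2})$ of the points $i$, the elements of $K$ that fix $i$ under $\sigma$ are exactly those of $H_i$. These points pass, by (C1). It remains to choose $L$ so that this fraction is below $\lambda$.
\end{proof}

We now build the system. Given a Turing machine and an integer $d\ge1$, compute its test and $\lambda$, and then $\varepsilon$ from Lemma~\ref{rigid}. Put $h=\lceil(2d+3)/\varepsilon\rceil$. In the \CGS\ $\Delta$ below, two agents can be asked to establish whether they have received the same data. They may write their data into codewords for the Environment to compare. Whatever does not fit into the codewords has to be shared.

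\head{Agents \& atoms of $\Delta$}
The agents are $1$, $2$ and the Environment $e$, and $A=\{1,2\}$. The atoms of agent $a\in A$ store its last \emph{move}. They are visible only to $a$ and $e$. There are two kinds of move.
\begin{itemize}
\item A \emph{writing move} consists of $h$ columns in $(C\times\Sigma)^K$ and an end-of-block flag. Its \emph{control part} consists of the colours and the flag.
\item A \emph{stopping move} consists of a verdict, \emph{same} or \emph{different}. Its control part is the symbol \emph{stop}.
\end{itemize}
The Environment controls, for each $a\in A$, a datum $x_a\in\Sigma^h$ that it shows only to $a$. It controls an atom $\go$, which it shows to both. Its remaining atoms are hidden: they are $\win$, $\ok$, and a finite \emph{record}.

\head{Commands of $\texttt{init}$-type}
Each agent has one such command, so there is a single initial state. These commands set the visibilities just described, the data to zero, $\go$ and $\win$ to false, and $\ok$ to true.

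\head{Commands of $\texttt{update}$-type}
\begin{enumerate}
\item Each $a\in A$ has, for every move, a command with guard $\mathrm{tt}$ that stores this move.
\item The Environment has a command for every valuation of the atoms it sees, every choice of new data, and every choice of whether to raise $\go$. Once raised, $\go$ stays true. The command updates the record, $\win$ and $\ok$ deterministically, as follows.
\end{enumerate}
Let $T$ be the first round in which some agent stops. The flags of agent $1$ cut the earlier rounds into \emph{completed blocks} and a possibly empty remainder. In a block of $n$ rounds, each agent writes a colouring and a candidate codeword of length $hn$. After round $T$, the Environment sets $\win$ for good if and only if all of the following hold.
\begin{enumerate}
\item[(R0)] The atom $\go$ was true in round $T-1$.
\item[(R1)] The two moves had the same control part in every round up to and including $T$.
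\item[(R2)] In each completed block, the two candidates form a code with the written colouring.
\item[(R3)] The two agents had the same data in all rounds before $T$ if and only if their candidates were equal in every completed block and the verdict of agent $1$ is \emph{same}.
\end{enumerate}
Finally, suppose that $\go$ first holds in round $t_0$. Then the Environment sets $\ok$ to false for good, unless $\win$ is earned with $T=t_0+1$.

A finite record suffices. It holds the data of the previous round, the set of pairs of columns seen in the current block, and a few bits. The moves of a round are processed one round later, which affects neither goal below. Note that, apart from messages, an agent of $A$ observes only its own data, its own moves, and $\go$.

\begin{theorem}\label{hard}
From a Turing machine and an integer $d\ge1$ one can compute a \CGS\ $\Delta$, with a coalition of two agents and one further agent, such that the following hold.
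\begin{enumerate}
\item[(a)] If the machine halts, then $G\,\ok$ is enforced by a finite-memory profile that sends at most one nonempty message, of bounded length, in each outcome. Also, $G\neg\go\vee F\win$ is enforced by a scheduled profile of rate $0$.
\item[(b)] If the machine does not halt, then both goals can be enforced at a finite rate, but every profile that enforces either of them has rate at least $d$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Take an action on $N$ points in which all points pass, and apply Lemma~\ref{complete} to the disjoint union of $h$ copies of it. Both agents use blocks of $N$ rounds and the colouring of this code. In each block, an agent writes the codeword whose track $1$ is its data from the previous block. In the first block it uses the zero word. Then (R2) holds. Moreover, at any time the completed blocks contain all data except possibly those of the last $2N$ rounds.

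In the first round in which $\go$ holds, agent $2$ sends its data of the last $2N$ rounds, padded with zeros if necessary. In the next round both agents stop. Agent $1$ answers \emph{same} exactly when the message matches its own data of those rounds. All four rules hold, so this profile enforces $G\,\ok$.

For the second goal, agent $2$ sends its data of the last $2N$ rounds in every round whose number is a square. Both agents stop just after the first such round in which $\go$ holds. This profile is scheduled and has rate $0$.

(b) For a finite rate, the agents write fixed columns and never complete a block, agent $2$ sends all its data, and they stop just after $\go$ is raised.

For the lower bound, note that $G\,\ok$ implies $G\neg\go\vee F\win$ in $\Delta$. So suppose that a profile of rate less than $d$ enforces the latter goal. Choose $t_0>4h$ such that $\mathit{cost}(T)\le dT$ for all $T>t_0$. We consider only outcomes in which $\go$ first holds in round $t_0$. In all of them the agents stop, and (R0)--(R3) hold. Such an outcome is determined by the data sequences $x$ and $x'$ given to agents $1$ and $2$. We denote it by $(x,x')$.

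If $(x,x)$ stops in round $T$, let $m(x)$ be its transcript of the rounds before $T$. Fix one value $m$, with $T$ rounds, and let $X_m=\{x\mid m(x)=m\}$. For $x,x'\in X_m$, induction on the rounds shows that $(x,x')$ also has transcript $m$ before round $T$. Consequently, up to and including round $T$, agent $1$ moves in $(x,x')$ as in $(x,x)$, and agent $2$ moves as in $(x',x')$. We draw three conclusions.
\begin{itemize}
\item By (R1), the blocks and their colourings are the same for all $x\in X_m$.
\item By (R3) for $(x,x)$, both agents write the same candidates in the completed blocks on $x$, and agent $1$ answers \emph{same}. By (R3) for $(x,x')$, two members of $X_m$ that differ before round $T$ therefore give different candidates in some completed block.
\item By (R2) for all pairs $(x,x')$, the candidates written in one completed block, as $x$ ranges over $X_m$, form a code.
\end{itemize}
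Since the machine does not halt, Lemma~\ref{rigid} bounds the size of each of these codes. So the members of $X_m$ have at most $2^{(4-\varepsilon)hT}$ distinct restrictions to the rounds before $T$.

Draw the data of rounds $1,2,\dots$ independently and uniformly. Then
\[
\Pr[X_m]\le2^{(4-\varepsilon)hT-4h(T-1)}\le2^{4h-(2d+3)T}.
\]
A transcript with $T$ rounds and at most $dT$ bits has a self-delimiting description of length at most $(2d+2)T$: write $1b$ for each bit $b$, and $0$ at the end of each message. There are thus at most $2^{(2d+2)T}$ such transcripts. Every $x$ lies in some $X_m$, and $T>t_0$ by (R0). Hence
\[
1\le\sum_{T>t_0}2^{(2d+2)T}\,2^{4h-(2d+3)T}=2^{4h-t_0}<1,
\]
a contradiction.
\end{proof}

The profile for $G\,\ok$ in (a) makes its atoms visible at a moment that depends on the play. We show next that the result fails without this freedom.

\head{Schedules}
Fix an iCGS, a set $I$, a coalition $A$, and a goal equivalent to the conjunction of a safety and a co-safety property. Let $\mathcal L$ be the language of the goal and $\overline{\mathcal L}$ its topological closure. The assumption says exactly that $\overline{\mathcal L}\setminus\mathcal L$ is closed. So $\mathcal L$ is the intersection of the closed set $\overline{\mathcal L}$ and the open complement of $\overline{\mathcal L}\setminus\mathcal L$. Both sets are effectively $\omega$-regular.

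Take the product of the iCGS with deterministic automata for the bad prefixes of the first set and the good prefixes of the second, and hide their states from the agents. The goal is now to stay in a set $\Safe\subseteq S$ and to reach a set $\Done\subseteq S$ that is closed under transitions.

A schedule is a word over $\mathbb N^A$ that gives the lengths of the messages in each round. For a finite schedule $w$, let $|w|$ be its number of rounds and $\|w\|$ the sum of all its entries. A \emph{$w$-profile} plays $|w|$ rounds with these message lengths. Let $\mathcal S(w)$ be the family of sets $J\subseteq\Done$ such that some $w$-profile keeps all $|w|+1$ states in $\Safe$, from every state of $J$. This family is computable. If $v$ is a prefix of $w$, then $\mathcal S(w)\subseteq\mathcal S(v)$.

\begin{lemma}\label{restart}
Let $J\in\mathcal S(uv)$, where $u$ has last letter $\ell$. There is a number $B$, computable from the iCGS, $\ell$ and $v$ alone, with the following property. If $u^+$ is $u$ with $B$ added to each entry of its last letter, then some $u^+$-profile stays in $\Safe$ from $J$, and the set of states that it reaches with any given transcript belongs to $\mathcal S(v)$.
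\end{lemma}
\begin{proof}
Follow a safe $uv$-profile. In the last round of $u$, each agent also sends the table of its remaining strategy. The table gives its choices in the next $|v|$ rounds, as a function of the original messages of the current round and of the later observations and messages. Its size is bounded in terms of the iCGS, $\ell$ and $v$, and this bound defines $B$.

A transcript fixes all tables and the original messages of the last round, so it defines one $v$-profile. Let $s$ be reached by some history with this transcript. Every play of the $v$-profile from $s$ continues that history according to the $uv$-profile, and is therefore safe. Also $s\in\Done$, since $J\subseteq\Done$.
\end{proof}

Fix a rational $r=p/q$, with positive integers $p$ and $q$. Call a schedule \emph{frugal} if each of its prefixes $u$ satisfies $\|u\|\le r(|u|+1)$.

\begin{lemma}\label{cut}
Let $n,k\ge1$. Every frugal schedule $w$ of length $n+(k+1)(p(n+1)+1)$ has a prefix $uv$ such that $|u|>n$, the entries of the last letter of $u$ sum to at most $r$, and $v$ is frugal of length $k$.
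\end{lemma}
\begin{proof}
Put $\phi(j)=\|w_0\cdots w_{j-1}\|-rj$. Then $\phi(n)\ge-rn$, and $\phi\le r$ throughout. Start at $j=n$. As long as some $j'\in(j,j+k+1]$ has $\phi(j')>\phi(j)$, move to such a $j'$. Each move gains at least $1/q$, so there are at most $p(n+1)$ moves, and all inspected indices are at most $|w|$. At the final $j$ we have $\|w_j\cdots w_{j+i}\|\le r(i+1)$ for $0\le i\le k$. Take $u=w_0\cdots w_j$ and $v=w_{j+1}\cdots w_{j+k}$.
\end{proof}

\begin{theorem}\label{easy}
There is an algorithm with the following behaviour. Its input is an iCGS or a \CGS, a set of initial states, a coalition, an $LTL$ goal $\psi$ equivalent to the conjunction of a safety and a co-safety property, and a rational $\gamma>0$. It decides whether $\rsch(\psi)$ is finite. If so, it returns a rational within $\gamma$ of $\rsch(\psi)$. It also returns a finite-memory profile, with an ultimately periodic schedule, that enforces $\psi$ at rate at most $\rsch(\psi)+2\gamma$.
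\end{theorem}
\begin{proof}
We first give a procedure $\mathrm{Check}(r)$ with two properties. It accepts whenever $\rsch(\psi)<r$. Whenever it accepts, it yields a profile of the required form and of rate at most $r+\gamma$.

\emph{The procedure.}
For $k\ge1$, let $B_k$ be the largest $B$ of Lemma~\ref{restart}, over the letters $\ell$ with $\|\ell\|\le r$ and the frugal $v$ of length $k$. Put $n_k=\lceil(r+|A|B_k)/\gamma\rceil$. Let $\Lambda(k)>k$ be the length that Lemma~\ref{cut} requires for $n_k$ and $k$. Define
\[
\mathcal G_k=\{\mathcal F\subseteq2^S\mid \mathcal F\subseteq\mathcal S(v)\text{ for some frugal $v$ of length $k$}\}.
\]
These finite sets are computable, and they can only shrink as $k$ grows. By iterating $\Lambda$ from $1$, we therefore find $k$ with $\mathcal G_k=\mathcal G_{\Lambda(k)}$.

Call a round \emph{open} if each agent sends its current observation in it. For a family $\mathcal F$, let $\Pre(\mathcal F)$ consist of the sets $J\subseteq\Safe$ from which the coalition can play one open round so that, for each transcript, the set of states reached belongs to $\mathcal F$. The procedure accepts if $I\in\Pre^t(\mathcal S(v))$ for some $t\ge0$ and some frugal $v$ of length $k$. This is decidable, because there are finitely many families.

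\emph{It accepts if $\rsch(\psi)<r$.}
Take a profile that enforces $\psi$, with a schedule $\beta$ of rate less than $r$. By K\"onig's lemma, all its outcomes are in $\Done$ from some round $t_1$ on. The quantity $\|\beta_0\cdots\beta_{j-1}\|-rj$ tends to $-\infty$, so it attains its maximum over $j\ge t_1$ at some $t$. Then $v=\beta_t\cdots\beta_{t+k-1}$ is frugal.

For $j\le t$, fix the observations $o$ of all members of $A$ in the rounds before $j$. Let $J_o$ be the set of states that can then occur in round $j$. The observations $o$ determine the transcript so far, and hence the remaining strategy of each agent. For $j=t$ this shows that $J_o\in\mathcal S(v)$. Downward induction on $j$ gives $J_o\in\Pre^{t-j}(\mathcal S(v))$. For $j=0$ we have $J_o=I$.

\emph{If it accepts, it yields a profile.}
The coalition first plays $t$ open rounds. The transcript then identifies a set $J\in\mathcal S(v)$ that contains the current state.

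Since $\mathcal S(v)\in\mathcal G_k=\mathcal G_{\Lambda(k)}$, there is a frugal $w$ of length $\Lambda(k)$ with $\mathcal S(v)\subseteq\mathcal S(w)$. Let $uv'$ be the prefix of $w$ given by Lemma~\ref{cut}. Then $J\in\mathcal S(uv')$, and the coalition plays the $u^+$-profile of Lemma~\ref{restart}. This phase is safe. Its transcript identifies a set $J'\in\mathcal S(v')$ that contains the new state. Its cost is at most
\[
r(|u|+1)+|A|B_k\le(r+\gamma)|u|.
\]
The coalition repeats this with $J'$ and $v'$, forever.

The schedules $w$, $u^+$ and $v'$ depend only on $v$, and not on $J$. So the whole schedule is independent of the play, and it is ultimately periodic. Phases have bounded length, so the rate is at most $r+\gamma$. An agent needs to remember only $v$, $J$, and what it has seen in the current phase.

\emph{The algorithm.}
Suppose that any profile, scheduled or not, enforces $\psi$. Then so does one in which all rounds are open, because each agent can then compute the messages that it would have received. So $\rsch(\psi)$ is either infinite or at most $b=\sum_{a\in A}\lceil\log_2|S/{\sim_a}|\rceil$, and $\mathrm{Check}(b+1)$ decides which. In the finite case, find the least $j\ge1$ such that $\mathrm{Check}(j\gamma)$ accepts. Then $(j-1)\gamma\le\rsch(\psi)\le(j+1)\gamma$. Return $j\gamma$ and the profile obtained from this call.
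\end{proof}

Each $ATL$ goal ($Xp$, $Gp$, $p\,Uq$, $p\,Rq$) is safety or co-safety, so Theorem~\ref{easy} covers all of them. Call a rate \emph{computable} if an algorithm decides whether it is finite and, if so, approximates it to any given precision. The two theorems give the classification announced at the start.

\begin{corollary}
Fix an $LTL$ formula $\psi$, and let the \CGS, its initial states and the coalition be the input.
\begin{enumerate}
\item The rate $\rfree(\psi)$ is computable if and only if $\psi$ is co-safety.
\item The rate $\rsch(\psi)$ is computable if and only if $\psi$ is equivalent to the conjunction of a safety and a co-safety property.
\end{enumerate}
In each uncomputable case, and for every fixed $d\ge1$, no algorithm separates the inputs of rate $0$ from those of finite rate at least $d$. This holds already for coalitions of two agents.
\end{corollary}
\begin{proof}
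Theorem~\ref{easy} is the positive half of item 2. Let $\psi$ be co-safety. If it can be enforced at all, then it can be enforced with open rounds. By K\"onig's lemma, finitely many of these suffice. So both rates are $0$ or both are $\infty$, and Theorem~\ref{easy} decides which.

For the negative halves, take a deterministic parity automaton for the language $\mathcal L$ of $\psi$. If $\mathcal L$ is not open, then some word of $\mathcal L$ is a limit of words outside $\mathcal L$. Hence some reachable accepting cycle can reach a rejecting cycle. This gives finite words, with $v_0$ and $v_1$ nonempty, such that for all $i$
\[
u_0v_0^\omega\in\mathcal L,\qquad u_0v_0^iu_1v_1^\omega\notin\mathcal L.
\]
Give the atoms of $\psi$ to the Environment of $\Delta$, as fresh hidden atoms. It spells $u_0v_0v_0\cdots$ on them while $\ok$ holds. If $\ok$ fails, it finishes the current factor and continues with $u_1v_1^\omega$. Then $\psi$ is equivalent to $G\,\ok$ on all plays, and Theorem~\ref{hard} applies to $\rfree$.

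If $\overline{\mathcal L}\setminus\mathcal L$ is not closed, then some word of $\mathcal L$ is a limit of words outside $\mathcal L$, each of which is a limit of words of $\mathcal L$. The rejecting cycle above can then be chosen so that it reaches an accepting cycle. So in addition $u_0v_0^iu_1v_1^ju_2v_2^\omega\in\mathcal L$ for all $i,j$. Now the Environment leaves the first cycle when $\go$ is raised, and the second when $\win$ is set. Then $\psi$ is equivalent to $G\neg\go\vee F\win$, and Theorem~\ref{hard} applies to $\rsch$.
\end{proof}

Two natural strengthenings are impossible. First, the length of the message in Theorem~\ref{hard}(a) has no computable bound. By K\"onig's lemma, enforcing $G\,\ok$ within a given total number of bits is co-recursively enumerable, so such a bound would decide halting.

Second, on iCGS it is undecidable whether $\rsch(G\,\ok)$ is exactly $0$. Prefix the structure of~\cite{DT} with a safe, observable waiting state that the opponent leaves when it likes. If the original structure can be won without messages, the rate is $0$. Conversely, if the rate is $0$, then winning schedules contain arbitrarily long silent intervals. The opponent can start the game at the beginning of any of them, and K\"onig's lemma gives a winning profile without messages.

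We close with earlier work. The undecidability results of~\cite{PR,FS,DT,source} fix the channels and ask whether the coalition wins. The decidable classes of~\cite{FS,BMB,Acast} restrict who may learn what. In~\cite{links,adversaries}, an adversary controls the links and messages have unbounded length. Data rates for invariance in networks of control systems are studied in~\cite{KD}. We know of no earlier publication that determines when the least rate of sharing in a finite game is computable.

Several ideas used here come from elsewhere. Elkouss and P\'erez-Garc\'ia~\cite{EP} proved that the capacity of channels with memory cannot be approximated, using probabilistic automata. Subgroup tests were used in~\cite{QC} to prove that quantum capacity is uncomputable. The proof of Theorem~\ref{hard}(b) uses the rectangle argument of communication complexity~\cite{KN}, and Step~3 of Lemma~\ref{rigid} is a standard kind of dictatorship test~\cite{OD}. The operator $\Pre$ is a subset construction in the manner of Reif~\cite{Reif}. Restarting from a commonly known set of states follows the common-information approach~\cite{NMT}, and the chains of cycles in the corollary are those of Wagner~\cite{Wagner}.

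\end{document}
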